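# Tight Sample Bounds for SGD with a Narrow First Layer, Beyond Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian single-index model with generative exponent $k\ge3$, statistical queries (SQ) predict a sample complexity of $d^{k/2}$. Existing lower bounds for plain stochastic gradient descent (SGD) give $d^{k-1}$, but they restrict the loss, the step size and the gradient noise. We determine the sample complexity when these restrictions are dropped. Consider one-pass SGD on any predictor whose first layer is linear and has width $m$. For $k\ge5$ and widths up to a power of $d$, the best achievable sample complexity is, up to factors $d^{o(1)}$,
$$d^{k/2}\,(d/m)^{\alpha_k},\qquad \alpha_k=1\ \ (k\text{ even}),\qquad \alpha_k=\tfrac{k-2}{k-1}\ \ (k\text{ odd}).$$
The same formula holds for $k=3,4$ at subpolynomial width. The lower bound allows arbitrary later layers, losses and step sizes, and it covers multi-index models. Thus narrow SGD is always polynomially slower than the SQ prediction, while the exponent $k-1$ holds unconditionally only for $k\le4$. The gap has a single cause: SGD cannot see the norm of an input, and measuring it costs about $d/m$ further samples.

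**Keywords:** Single-Index, Multi-Index, Lower Bounds, SGD, Algorithm-specific Complexity

## 1. Introduction

In a single-index or multi-index model, the label depends on a few hidden directions of a $d$-dimensional input. These models are a standard testbed for the theory of SGD, and two sample complexities dominate their study. For a model of exponent $k\ge3$, SQ and low-degree bounds predict $d^{k/2}$ samples, and specially designed algorithms attain this rate (Damian et al., 2023, 2024, 2025; Chen et al., 2025). Online SGD on a single neuron needs about $d^{k-1}$ samples (Ben Arous et al., 2021).

Neither rate says what SGD can do in general. SQ bounds concern adversarial noise. They do not formally apply to SGD, which can emulate any efficient learner on a suitable architecture (Abbe and Sandon, 2020; Abbe et al., 2021). The single-neuron bound concerns one predictor and one regime of step sizes.

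Barzilai and Shamir (2026) took a substantial step toward a direct theory. They consider unmodified SGD on a general predictor with a linear first layer of width $m\ll d$, and prove a $\tilde\Omega(d^{k-1})$ lower bound for the correlation loss. Their bound needs bounded gradients, a cap on the step size, and control of a *gradient condition number* along the trajectory. They verify the last condition for two-layer networks with a fixed output layer. They leave open what happens for general architectures, and which sources of hardness are shared by gradient methods at large. This leads to the following question:

> *Over all architectures, losses and step sizes, how many samples does one-pass SGD need when its first layer has width $m$?*

We answer it as follows.

- In Section 4 we prove a lower bound with no assumption on the gradients, the loss, the step sizes or the later layers. It holds for every Gaussian multi-index model with generative exponent $k\ge3$, and it exceeds the SQ rate by a power of $d$.
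- In Section 5 we show that the bound is attained for every single-index model, by plain SGD on the first layer together with a suitably controlled output layer.

At constant width $m\ge3$, the exponents of $d$ compare as follows.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| SQ prediction | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 |
| Bounded gradient condition number | 2 | 3 | 4 | 5 | 6 | 7 |
| All architectures (this paper, tight) | 2 | 3 | 13/4 | 4 | 13/3 | 5 |

Our starting point is an observation of Joshi et al. (2025): the algorithms that reach $d^{k/2}$ through smoothing or partial traces use $\|x\|$, while single-neuron SGD does not. They prove an SQ runtime bound for algorithms that receive only the direction of $x$. SGD does receive the norm, hidden inside its weight updates, and we quantify how fast it can extract it. The estimators in our upper bound are the partial traces and power iterations of Hopkins et al. (2016) and Damian et al. (2024). The new ingredient there is the measurement of norms through later forward passes.

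We also mention memory–sample lower bounds (Raz, 2016; Dudeja and Hsu, 2024; arXiv:2612.42591). These apply to far more general algorithms, but they cannot yield our result, because three stored vectors suffice for the rate $d^{k/2}$ once norms are visible.

## 2. Setting and Preliminaries

**Target.** Let $x\sim\mathcal N(0,I_d)$, and let $U\in\mathbb R^{p\times d}$ have orthonormal rows. The label $y$ depends on $x$ only through $s=Ux$, either deterministically or at random. The joint law of $(s,y)$, called the *link*, is fixed as $d$ grows. The model is *single-index* if $p=1$.

**Generative exponent.** Let $h_\beta$, for $\beta\in\mathbb N^p$, be the orthonormal Hermite polynomials, and put $\lambda_\beta(y)=\mathbb E[h_\beta(s)\mid y]$. The *generative exponent* $k$ is the least $|\beta|\ge1$ with $\lambda_\beta\neq0$ (Damian et al., 2024, 2025). It is the smallest information exponent of any function of the label, so it is the relevant parameter when the loss is arbitrary.

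**Predictors and training.** As in Barzilai and Shamir (2026), predictors have the form $h(Wx;\bar\theta)$ with $W\in\mathbb R^{m\times d}$. An SGD step adds to $W$ a matrix $gx^\top$, where $g$ is computed from $Wx$, $y$ and $\bar\theta$. The parameters $\bar\theta$ see the sample only through $Wx$ and $y$. We retain only this structure.

**Definition.** A *gradient method of width $m$* receives i.i.d. samples $(x_t,y_t)$ and maintains
$$W_t=A_tW_{t-1}+g_tx_t^\top\in\mathbb R^{m\times d}.$$
Here $A_t\in\mathbb R^{m\times m}$ and $g_t\in\mathbb R^m$ are arbitrary measurable functions of internal randomness and of $(W_{r-1}x_r,\,y_r)_{r\le t}$. The law of $W_0$ is invariant under rotations of $\mathbb R^d$, as for a Gaussian initialization.

Plain SGD has $A_t=I$. Biases, later layers of any size, arbitrary losses, step-size schedules and weight decay are all covered. Momentum and minibatching are covered by appending their buffers to $W$ as extra rows.

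**Alignment.** For a subspace $V$ with orthogonal projector $P_V$, let $\rho(V)=\|P_VU^\top\|_F$. We write $\rho(W)$ for the alignment of the row space of $W$.

**Additional notation.** With $\alpha_k$ as in the abstract, put
$$n_k(d,m)=d^{k/2}(d/m)^{\alpha_k}.$$
Constants may depend on the link. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

## 3. What a Narrow First Layer Can Observe

This section is informal, and takes $p=1$ with hidden direction $u$.

**Two sources of signal.** Suppose the row space has squared alignment $\varrho\le d^{-1/2}$. A new sample can raise the alignment through the component of $u$ outside that space. Given the forward pass and the label, this component has a bias of squared size about $\varrho^{k-1}$. If $\|x\|$ is known as well, the squared bias rises to
$$\sigma^2=d^{-(k-1)/2}\ \ (k\text{ odd}),\qquad \sigma^2=\varrho\,d^{-(k-2)/2}\ \ (k\text{ even}).$$
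The second source is the one that leads to $d^{k/2}$.

**The price of a norm.** To exploit it, the method must know $\|x\|^2$ to accuracy $\sqrt d$. It can store $x$ in a row of $W$ and watch the inner products of that row with later inputs. This takes about $d$ samples, and only $m$ inputs can be stored at once. The usable squared signal per sample is therefore $\varrho^{k-1}+\sigma^2m/d$. Doubling $\varrho$ takes about
$$\frac{d\varrho}{\varrho^{k-1}+\sigma^2m/d}$$
samples. For $k\ge5$ and small $m$, the maximum of this expression over $\varrho\ge m/d$ is of order $n_k(d,m)$.

**Why nothing does better.** The alignment is a linear combination of fresh random components, but its coefficients are chosen adaptively, with hindsight. We compare the true process with one in which everything the method observes is drawn in advance. There the coefficients are fixed and martingale concentration applies. The cost of the comparison is the information that the observations carry about the hidden components. This follows the principle of Russo and Zou (2016), that the bias of an adaptive choice is controlled by the information used to make it.

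We apply the comparison on two time scales. Over epochs of almost $d$ steps, it shows that the method collects the norm-dependent signal of only about $m$ samples. Over blocks of $\sqrt d$ steps, it shows that the Gram matrix of $W$ reveals too little about the alignment to guide a search.

## 4. General Lower Bound

**Theorem 1.** *Fix a multi-index link with generative exponent $k\ge3$, and fix $\epsilon,C>0$. Let $m\le d^{1/3}$ if $k$ is even, and $m\le d^{1/k}$ if $k$ is odd. Put*
$$T=d^{-\epsilon}\,n_k(d,m)\ \ \text{ if }k\ge5,\qquad T=d^{k-1-\epsilon}/m^{k-2}\ \ \text{ if }k\in\{3,4\}.$$
*For all sufficiently large $d$, every $U$ and every gradient method of width $m$, with probability at least $1-d^{-C}$,*
$$\rho(W_t)^2\le d^{-1/2}\qquad\text{for all }t\le T.$$

The proof is in Appendix A. Small alignment rules out any useful prediction. For square-integrable $f$ and $\varphi$,
$$|\mathrm{Cov}(f(Wx),\varphi(y))|\le\rho(W)^k\,\|f(Wx)\|_{L_2}\|\varphi(y)\|_{L_2}.$$
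Indeed, $\mathbb E[\varphi(y)\mid s]$ has no Hermite components of degrees $1,\dots,k-1$. Moreover, degree-$l$ components of functions of $Wx$ and of $Ux$ have correlation at most $\rho(W)^l$.

## 5. A Matching Upper Bound

**Theorem 2.** *Fix a single-index link with generative exponent $k\ge3$. Let $3\le m\le d$ and $\eta>0$. There are a bounded function $\mathcal T$, and a rule for choosing $\bar\theta\in\mathbb R^m$ from past forward passes and labels, with the following property.*

*Train $W$ by plain SGD with step size $\eta$, from a Gaussian initialization, on the predictor $f=\bar\theta^\top Wx$ with the loss $-\mathcal T(y)f$. After $n_k(d,m)\log^{O(1)}d$ samples, $\rho(W)\ge1-o(1)$ with probability $1-o(1)$.*

The proof is in Appendix B. The two theorems give the following.

**Corollary 3.** *Fix a single-index link with generative exponent $k\ge3$. Consider the least number of samples with which a gradient method of width $m\ge3$ reaches constant alignment with constant probability.*

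1. *If $m=d^{o(1)}$, this number is $d^{k/2+\alpha_k\pm o(1)}$.*
2. *If $k\ge5$, it is $d^{\pm o(1)}n_k(d,m)$ for all widths covered by Theorem 1.*

**The gradient condition number.** For $k=3,4$, Theorem 1 gives the exponent $k-1$ of Barzilai and Shamir without their assumptions. For $k\ge5$, some such assumption is necessary. The proof of Theorem 2 works with the correlation loss, $\mathcal T(y)=y$, for any bounded centered target of information exponent $k$. It then beats $d^{k-1}$ at width three.

**Access to the norm.** Suppose that an optimizer may also read $\|x_t\|$, for instance from the norm of the first-layer gradient. The same construction then needs only $\tilde O(d^{k/2})$ samples at width three (see the end of Appendix B). So this one scalar per step is worth a factor of $d^{\alpha_k-o(1)}$ in samples, even when the competing method has the best possible architecture.

## 6. Discussion and Some Open Questions

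With a narrow first layer, the limits of one-pass SGD can be determined without any control of its noise. They are set by what a forward pass reveals.

Several points remain open.

- For $k=3,4$, our bounds differ by factors $\sqrt m$ and $m$ respectively.
- Theorem 1 does not cover larger widths, sample reuse or non-Gaussian inputs.
- For multi-index links we prove only the lower bound, which need not be tight for every link.
- The output layer in Theorem 2 is not trained by SGD. The framework of Barzilai and Shamir permits this, but the rule is synthetic and rescales by very large factors. It shows that Theorem 1 cannot be improved at this level of generality. Whether a conventional architecture attains the same rate is unknown.

## Appendix A. Proof of Theorem 1

### A.1 Conventions and a Change of Measure

We may assume $\epsilon\le1/10$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. We write $X\prec b$ if $\Pr(|X|>d^\delta b)$ is negligible for every $\delta>0$. Such bounds are uniform over the method, $U$, the time and any specified conditioning, so they survive polynomially large union bounds. The symbol $\lesssim$ hides constants.

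Call the case of odd $k\ge5$ *Case O*, and all others *Case E*. Define
$$\begin{aligned}
\text{Case O:}&\quad \varrho=d^{-1/2}(m/d)^{1/(k-1)},&&\Delta=\varrho^{k-1}+\sigma^2m/d,\\
\text{Case E:}&\quad \varrho=d^{\epsilon/(2k)}\,m/d,&&\Delta=\varrho^{k-1}+\sigma^2\varrho,
\end{aligned}$$
where
$$\sigma^2=\max\{\varrho^ad^{-j}:\ a,j\in\mathbb N,\ a+2j\ge k-1\}.$$
This $\sigma^2$ has the value displayed in Section 3. Substituting the definitions and the bounds on $m$ gives
$$d^{\epsilon/(2k)}\frac md\le\varrho\le d^{-1/2},\qquad \varrho^{k-1}+\sigma^2\frac md\le\Delta,\qquad T\Delta\le2d^{1-\epsilon/2}\varrho.\tag{1}$$

Rotation invariance gives $\rho(W_0)^2\prec m/d$. We condition on the internal randomness and on a $W_0$ with $\rho(W_0)^2\le d^{-\epsilon/(4k)}\varrho$.

We will truncate martingale differences in the usual way. Suppose $\phi\prec b$ has bounded second moment and mean zero given some $\sigma$-field. Cut it off at $d^\delta b$ and subtract the conditional mean. The result has conditional mean zero and is bounded by $2d^\delta b$. It differs from $\phi$ by a negligible amount outside an event of negligible probability. Since $\delta$ is arbitrary, the factor $d^\delta$ is absorbed by $\prec$.

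**Lemma 4.** *Let $P,Q$ be laws of a sequence of length $n$, with conditional kernels $p_t,q_t$. Let $\tau$ be a stopping time such that $H^2(p_t,q_t)\le h$ whenever $t\le\tau$.*

*(a) $H^2(P,Q)\le2nh+4P(\tau<n)$.*

*(b) Suppose that the event that $dp_t/dq_t>4$ for some $t\le\tau$ is negligible under $P$. Let $Z\in\mathbb R^{3m}$ be determined by the first $t$ steps, with $\mathbb E_Qe^{v\cdot Z}\le e^{b^2\|v\|^2/2}$ for all $v$. Then, under $P$,*
$$\|Z\|^2\,\mathbf 1\{t\le\tau\}\prec b^2(m+nh).$$

*Proof.* Let $P'$ use $p_t$ for $t\le\tau$ and $q_t$ afterwards. The Hellinger affinity of $P'$ and $Q$ is at least $(1-h/2)^n$, and $H^2(P,P')\le2P(\tau<n)$. This gives (a).

For (b), let $R$ be a one-step likelihood ratio of $P'$ to $Q$, and let $G=\{R\le4\}$. On $G$ we have $(R-1)^2\le9(\sqrt R-1)^2$. The $P'$-kernel gives $G$ no more mass than the $Q$-kernel does. Hence, conditionally on the past,
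$$\mathbb E_Q[R^2\mathbf 1_G]=\mathbb E_Q[(R-1)^2\mathbf 1_G]+2P'(G)-Q(G)\le1+9h.$$
By Cauchy–Schwarz, every event $A$ satisfies $P'(A)\le\sqrt{Q(A)}\,e^{5nh}$ up to a negligible term. A net argument gives $Q(\|Z\|^2>Cb^2K)\le e^{-K}$ for $K\ge m$. Take $K=d^\delta(m+nh)$. ∎

### A.2 A Single Sample

Let $\mathsf P$ be the law of a sample $(x,y)$. Let $\mathsf P_0$, the *null law*, be the product of its marginals. For a subspace $V$, put
$$x^\perp=x-P_Vx,\qquad \nu=\|x^\perp\|^2,\qquad n=d-\dim V.$$
Let $\Lambda_j$ be the orthonormal polynomials of the $\chi^2_n$ law. Let $L_V$ and $\bar L_V$ be the likelihood ratios of $\mathsf P$ to $\mathsf P_0$ for the observations $(P_Vx,\|x\|,y)$ and $(P_Vx,y)$ respectively. For a row $u$ of $U$, put $\xi=u\cdot x^\perp$.

The expansion below refines the Hermite formula of Damian et al. (2024) by the radial decomposition of Joshi et al. (2025).

**Lemma 5.** *Suppose $\dim V\le3m$ and $\rho(V)^2\le\varrho$. The $\prec$ bounds below hold under both $\mathsf P$ and $\mathsf P_0$.*

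*(i) For every $C$, up to a remainder of $L_2(\mathsf P_0)$ norm $O(d^{-C})$, the function $L_V-1$ is a sum of boundedly many mean-zero terms*
$$\varrho^{a/2}d^{-j/2}\,\theta(P_Vx,y)\,\Lambda_j(\nu),\qquad a+2j\ge k.$$
*Each $\theta$ has bounded moments of all orders. If $V=\{0\}$, only terms with $a=0$ occur.*

*(ii) $L_V-1\prec d^{-k/4}$ and $\bar L_V-1\prec\varrho^{k/2}$. The same bounds hold up to constants in $L_2(\mathsf P_0)$.*

*(iii) $\mathbb E_{\mathsf P}[\xi\mid P_Vx,\|x\|,y]\prec\sigma$ and $\mathbb E_{\mathsf P}[\xi\mid P_Vx,y]\prec\varrho^{(k-1)/2}$.*

*(iv) For $V'\subseteq V$, the laws with densities $L_V$ and $L_{V'}$ satisfy*
$$H^2\lesssim\big(\rho(V)^2-\rho(V')^2+m/d\big)\,\sigma^2.$$

*Proof.* Let $R$ be a uniformly random orthogonal map that fixes $V$ pointwise. Then $\mathcal E\phi=\mathbb E_R[\phi\circ R]$ is the null conditional expectation given $(P_Vx,\|x\|)$. We claim that
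$$L_V=\sum_\beta\lambda_\beta(y)\,\mathcal E h_\beta(s),\qquad L_V\,\mathbb E_{\mathsf P}[s\mid P_Vx,\|x\|,y]=\sum_\beta\lambda_\beta(y)\,\mathcal E[s\,h_\beta(s)].\tag{2}$$

*Convergence.* If $\phi$ is a Hermite polynomial of degree $l$ in $s$, then
$$\|\mathcal E\phi\|^2=\mathbb E_R\langle\phi,\phi\circ R\rangle\le\|\phi\|^2\,\mathbb E r^l,\qquad r=\|URU^\top\|_{\rm op}.$$
We have $r\le\varrho+(1-\varrho)\|\Omega\|_{\rm op}$, where $\Omega$ is a $p\times p$ corner of a uniform $n\times n$ orthogonal matrix. So $\mathbb Er^l\lesssim d^{-l/2}$ for fixed $l$, and $(1-r)^{-1}$ has bounded moments of every fixed order. Since $\|\lambda_\beta\|_{L_2}\le1$, the terms of (2) with $|\beta|>D$ have total norm at most
$$C\sum_{l>D}l^{C}(\mathbb Er^{l-1})^{1/2}\lesssim\big(\mathbb E[r^D(1-r)^{-2C-3}]\big)^{1/2}\lesssim d^{-D/4}.$$
To identify the sums, keep $y$ and replace $s$ by $\vartheta s+\sqrt{1-\vartheta^2}\,s'$, with $s'$ an independent standard Gaussian. Mehler's formula gives the joint density $\sum_\beta\vartheta^{|\beta|}\lambda_\beta(y)h_\beta(s)$. Letting $\vartheta\uparrow1$ proves (2).

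*The individual terms.* Let $e\perp V$ be a unit vector. Then $\mathcal Eh_l(e\cdot x)$ vanishes for odd $l$. For $l=2j$, it is a polynomial of degree $j$ in $\nu$, orthogonal to all lower degrees, with squared norm
$$\gamma_j=\mathbb E(e\cdot Re)^{2j}=\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}.$$
Consequently, for $v\in\mathbb R^d$,
$$\mathcal E\,e^{v\cdot x-\|v\|^2/2}=e^{v\cdot P_Vx-\|P_Vv\|^2/2}\sum_j\sqrt{\frac{\gamma_j}{(2j)!}}\;\|v-P_Vv\|^{2j}\,\Lambda_j(\nu).\tag{3}$$
Put $v=U^\top t$ and compare coefficients in $t$. This writes $\mathcal Eh_\beta(s)$ as a sum, over $a+2j=|\beta|$, of $\sqrt{\gamma_j}\,\Lambda_j(\nu)$ times a degree-$a$ Hermite polynomial in $P_Vx$ of norm $O(\varrho^{a/2})$. Hypercontractivity bounds the higher moments of these polynomials, and Jensen's inequality bounds those of $\lambda_\beta$. This proves (i).

The function $\bar L_V$ consists of the terms with $j=0$. So (ii) follows under $\mathsf P_0$, using Markov's inequality for the remainder. Negligible events of $(P_Vx,\|x\|,y)$ transfer to $\mathsf P$, because $\|L_V\|_{L_2}\le2$.

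Multiplying $e^{v\cdot x-\|v\|^2/2}$ by $\xi$ is the same as applying $\partial_{u^\perp}+v\cdot u^\perp$ in the variable $v$, where $u^\perp=u-P_Vu$. This operator acts only on the sum in (3). Hence $\mathcal E[\xi h_\beta(s)]$ has the same form as above, with $a+2j=|\beta|\pm1$, and it vanishes for $\beta=0$. So all terms in the expansion of $L_V\,\mathbb E_{\mathsf P}[\xi\mid P_Vx,\|x\|,y]$ have $a+2j\ge k-1$. The remainder is controlled by (2), since $\xi=u\cdot x-u\cdot P_Vx$. Dividing by $L_V$ gives the first bound in (iii). Keeping the terms with $j=0$ and dividing by $\bar L_V$ gives the second.

*Proof of (iv).* The function $L_{V'}$ is a conditional expectation of $L_V$, so
$$\|L_V-L_{V'}\|^2=\|L_V\|^2-\|L_{V'}\|^2.$$
Let $\Sigma=UP_VU^\top$. The inner product of (3) at $v=U^\top t$ and at $v=U^\top t'$ is
$$e^{t^\top\Sigma t'}\sum_j\frac{\gamma_j}{(2j)!}\big(t^\top(I-\Sigma)t\big)^j\big(t'^\top(I-\Sigma)t'\big)^j.$$
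Thus, up to an arbitrarily small power of $d$, $\|L_V\|^2-1$ is a finite sum of terms $\gamma_j\,\pi_{a,j}(\Sigma)$ with $a+2j\ge k$. Here $\pi_{a,j}$ is a fixed polynomial that vanishes to order $a$ at zero.

Passing from $V$ to $V'$ changes $\Sigma$ by at most $\rho(V)^2-\rho(V')^2$, and changes $\gamma_j$ by $O(md^{-j-1})$. Each term therefore changes by at most a constant times
$$\big(\rho(V)^2-\rho(V')^2+m/d\big)\,\varrho^{\max(a-1,0)}d^{-j},$$
and the last two factors are at most $\sigma^2$. Finally, $L_{V'}\ge1/2$ outside a negligible event, so $H^2\le2\|L_V-L_{V'}\|^2$ up to a negligible term. ∎

### A.3 Blocks, Epochs and the Drift

Divide time into *blocks* of length $B=\lfloor\sqrt d\rfloor$ and into *epochs* of length $N=B\lfloor d^{1/2-\epsilon/4}\rfloor$. Let $V_t$ be the span of the rows of three matrices:

- $W_t$;
- $W$ at the last block boundary at or before $t$;
- $W$ at the last epoch boundary at or before $t$.

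Then $\dim V_t\le3m$ and $V_t\subseteq V_{t-1}+\mathbb Rx_t$. Write $P_t=P_{V_t}$, and let $\mathcal F_t$ be the full history.

Fix a row $u$ of $U$, and put
$$x_t^\perp=x_t-P_{t-1}x_t,\qquad \xi_t=u\cdot x_t^\perp,\qquad \mu_t=\mathbb E\big[\xi_t\mid\mathcal F_{t-1},P_{t-1}x_t,\|x_t\|,y_t\big].$$
For a scalar sequence $\phi$, define $e_0[\phi]=0$ and
$$e_t[\phi]=P_t\big(e_{t-1}[\phi]+\phi_t\,x_t^\perp/\|x_t^\perp\|^2\big).\tag{4}$$
The vector $P_tu$ obeys this recursion with $\phi=\xi$, starting from $P_0u$. Hence
$$P_tu=P_t\cdots P_0u+e_t[\mu]+e_t[\xi-\mu].\tag{5}$$
We call the last two terms the *drift* and the *noise*.

**Coordinates on a segment.** A *segment* $(t_0,t_1]$ is a block or an epoch. Condition on $\mathcal F_{t_0}$, and put
$$n=d-\dim V_{t_0},\qquad \tilde x_t=x_t-P_{t_0}x_t,\qquad \nu_t=\|\tilde x_t\|^2.$$
Let $\tilde X_t$ have rows $\tilde x_{t_0+1},\dots,\tilde x_t$. Let $V_t^+=V_t+V_{t_0}$, which equals $V_t$ for $t<t_1$.

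Each row that spans $V_t$ is a vector of $V_{t_0}$ plus a linear combination of the $\tilde x_r$. Let the rows of $\Gamma_t$ be an orthonormal basis of the span of the coefficient vectors, and put $Y_t=\Gamma_t\tilde X_t$. Then
$$V_t^+=V_{t_0}\oplus\mathrm{Row}(Y_t),\qquad \Gamma_t=C_t\begin{pmatrix}\Gamma_{t-1}&0\\0&1\end{pmatrix},$$
where $C_t$ has orthonormal rows.

Define the *coarse datum* and the *fine datum* of step $t$ by
$$c_t=(P_{t_0}x_t,\ y_t,\ w_t),\quad\text{where }w_t=Y_{t-1}\tilde x_t,\qquad\qquad o_t=(c_t,\nu_t).$$
By induction, the coarse data determine all forward passes, and hence $C_t$ and $\Gamma_t$. Given $\mathcal F_{t-1}$, the datum $c_t$ is equivalent to $(P_{t-1}x_t,y_t)$, and $o_t$ is equivalent to $(P_{t-1}x_t,\|x_t\|,y_t)$.

The Gram matrix $G_t=Y_tY_t^\top$ satisfies
$$G_t=C_t\begin{pmatrix}G_{t-1}&w_t\\w_t^\top&\nu_t\end{pmatrix}C_t^\top.$$
Let $\hat G_t$ follow the same recursion with $n$ in place of each $\nu_t$. Then $\hat G_t$ is a function of the coarse data, and
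$$G_t-\hat G_t=\Gamma_t\,\mathrm{diag}(\nu_r-n)_{r\le t}\,\Gamma_t^\top.\tag{6}$$
For a null sample, given the past,
$$w_t\sim\mathcal N(0,G_{t-1}),\qquad \nu_t=w_t^\top G_{t-1}^{-1}w_t+\chi^2_{n-\dim w_t}.\tag{7}$$

Call time $t$ *regular* if $\|\tilde X_t\tilde X_t^\top-dI\|_{\rm op}\le d/2$ and $|\nu_r-n|\le\sqrt d\log d$ for all $r\le t$ in the segment. The $\tilde x_r$ are i.i.d. Gaussian and $N\le d^{1-\epsilon/4}$, so irregularity has negligible probability.

Let $\hat{\mathcal N}_t=\mathcal N(0,\hat G_t)$ if $\hat G_t\succeq dI/4$, and $\hat{\mathcal N}_t=\mathcal N(0,dI)$ otherwise. At regular times, (6) gives $\|G_t^{-1/2}\hat G_tG_t^{-1/2}-I\|_{\rm op}\le2d^{-1/2}\log d$. Therefore
$$H^2\big(\mathcal N(0,G_t),\hat{\mathcal N}_t\big)\lesssim m\log^2d/d.\tag{8}$$
The logarithm of the ratio of these two densities is $\prec m/\sqrt d\le d^{-1/6}$ when $w\sim\mathcal N(0,G_t)$.

Finally, let $e^\circ_t[\phi]$ solve (4) from $e^\circ_{t_0}=0$, with the projector onto $V_t^+$ in place of $P_t$. Then
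$$e_t^\circ[\phi]\perp V_{t_0},\qquad e_t[\phi]=P_t\big(e_{t_0}[\phi]+e_t^\circ[\phi]\big).\tag{9}$$

**Lemma 6.** *Suppose a segment starts with $\rho(V_{t_0})^2\le\varrho/2$. Conditionally on $\mathcal F_{t_0}$, for all $t$ in the segment:*

*(a) $\rho(V_t^+)^2-\rho(V_{t_0})^2\prec m/d$.*

*(b) $\|e_t^\circ[\mu]\|^2\prec(m\sigma^2+N\varrho^{k-1})/d$.*

*Proof.* Let $\tau$ be the first time that is irregular or has $\rho(V_t^+)^2>\varrho$.

Define a comparison law $Q$ as follows. At each step, draw $(P_{t_0}x_t,y_t)$ from the null law, and draw $w_t$ independently from $\hat{\mathcal N}_{t-1}$. Then draw $x_t$ from its true conditional law given $\mathcal F_{t-1}$ and $c_t$. Here and below, where a true conditional law is undefined we use the null one.

By Lemma 5(ii) and (8), the steps $t\le\tau$ have squared Hellinger distance $\lesssim\varrho^k+m\log^2d/d$. These distances sum to $O(m)$ over the segment. The one-step likelihood ratios are at most $4$ outside a negligible event.

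Take $(\phi,b)=(\xi,1)$ or $(\phi,b)=(\mu,\sigma)$. In both cases the conditional mean
$$\phi_t^0=\mathbb E[\phi_t\mid\mathcal F_{t-1},c_t]$$
equals $\mathbb E[\xi_t\mid\mathcal F_{t-1},c_t]$. For $t\le\tau$, Lemma 5(iii) gives $\phi_t^0\prec\varrho^{(k-1)/2}$ and $\phi_t-\phi_t^0\prec b$. Let $D_t$ be the truncation of $\phi_t-\phi_t^0$.

Under $Q$, the coarse data evolve by themselves. Conditionally on all of them, $\Gamma_t$ is fixed and the $D_r$ are still bounded martingale differences. So $\Gamma_t(D_r)_{r\le t}$ is sub-Gaussian with parameter $2d^\delta b$, by Azuma's inequality. Lemma 4(b) now gives, under the true law and for $t\le\tau$,
$$\|\Gamma_t(\phi_r)_{r\le t}\|^2\prec mb^2+N\varrho^{k-1}.\tag{10}$$

Write $e_t^\circ=e_t^\circ[\phi]$. We have $Y_{t-1}x_t^\perp=0$ and $\tilde x_t\cdot x_t^\perp=\|x_t^\perp\|^2$. So the recursion gives
$$Y_te_t^\circ=C_t\begin{pmatrix}Y_{t-1}e_{t-1}^\circ\\ \phi_t+x_t\cdot e_{t-1}^\circ\end{pmatrix},\qquad\text{and hence}\qquad Y_te_t^\circ=\Gamma_t\big(\phi_r+x_r\cdot e^\circ_{r-1}\big)_{r\le t}.$$
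At regular times, $\|e_t^\circ\|\le\sqrt{2/d}\,\|Y_te_t^\circ\|$. Since $x_r$ is independent of the past, $|x_r\cdot e_{r-1}^\circ|\le\|e_{r-1}^\circ\|\log d$ outside a negligible event. Taking maxima over $t\le\tau$,
$$\max_t\|e_t^\circ\|\le\sqrt{2/d}\,\max_t\|\Gamma_t(\phi_r)_{r\le t}\|+\sqrt{2N/d}\,\log d\,\max_t\|e_t^\circ\|.$$
The last coefficient is $o(1)$. So (10) yields $\|e_t^\circ\|^2\prec(mb^2+N\varrho^{k-1})/d$ for $t\le\tau$.

For $\phi=\xi$, the vector $e_t^\circ$ is the projection of $u$ onto $\mathrm{Row}(Y_t)$, and $N\varrho^{k-1}\le1$. Summing over the rows of $U$ gives (a) up to and including time $\tau$. By (1), $m/d$ is polynomially smaller than $\varrho$, so stopping has negligible probability. Both claims follow. ∎

### A.4 What the Gram Matrix Reveals

Now let the segment be a block. Its *summary* is
$$O=\big((c_t)_{t_0<t\le t_1},\ G_{t_1}\big).$$
We use two auxiliary laws for the fine data of the block.

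- Under $\Pi$, the samples are i.i.d. with density $L_{V_{t_0}}$ relative to $\mathsf P_0$.
- Under $\Pi^\circ$, they are i.i.d. with density $L_{\{0\}}$. This law does not involve $U$.

**Lemma 7.** *If $\rho(V_{t_0})^2\le\varrho$, then the laws of $O$ under $\Pi$ and $\Pi^\circ$ satisfy $H^2\prec B\Delta$.*

*Proof.* In Case E, Lemma 5(iv) bounds the squared distance between the full samples by $CB\varrho\sigma^2$, which suffices.

In Case O we need the following claim. Suppose the samples are null, and condition on all the pairs $(P_{t_0}x_t,y_t)$, which are independent of $\tilde X$. Then, for fixed $j\ge2$ and fixed numbers $|\theta_t|\le1$,
$$S=\sum_t\theta_t\Lambda_j(\nu_t)\qquad\text{satisfies}\qquad \mathbb E\big[\mathbb E[S\mid O]^2\big]\prec m^2.\tag{11}$$

*Proof of (11).* Let $P$ be the law (7) of $(w_t,\nu_t)_t$. Let $Q$ draw $w_t$ from $\hat{\mathcal N}_{t-1}$, and draw $\zeta_t=(\nu_t-n)/\sqrt{2n}$ as an independent standard Gaussian.

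We first compare the kernels at regular times. For $w_t$ we have (8). For $\nu_t$, Stirling's formula gives
$$\mathrm{KL}\big(\chi^2_l\,\|\,\mathcal N(l,2l)\big)=O(1/l).$$
The conditional mean of $\nu_t$ differs from $n$ by $w_t^\top G_{t-1}^{-1}w_t-\dim w_t$, which has second moment $O(m)$. Its conditional variance is $2n-O(m)$. So this kernel contributes $O(m/d)$. By Lemma 4(a), $H^2(P,Q)\prec Bm/d$.

The moments of a standardized $\chi^2_n$ variable are within $O(n^{-1/2})$ of the Gaussian moments. So the coefficients of $\Lambda_j$, as a polynomial in $\zeta$, are within $O(n^{-1/2})$ of those of $h_j$. Under $Q$, therefore, $S$ differs from $\sum_t\theta_th_j(\zeta_t)$ by a variable whose $L_q$ norms are all $O(B/\sqrt n)=O(1)$.

Under $Q$, the vector $\zeta$ is independent of $(w_t)_t$. Given $(w_t)_t$, equation (6) shows that $O$ reveals only $M\zeta$, where $M$ is an orthogonal projection of rank $O(m^2)$. The Hermite covariance formula gives
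$$\mathbb E_\zeta\Big[\mathbb E\Big[\sum_t\theta_th_j(\zeta_t)\,\Big|\,M\zeta\Big]^2\Big]=\sum_{r,t}\theta_r\theta_tM_{rt}^{\,j}\le\sum_{r,t}M_{rt}^2\lesssim m^2.$$
This is where $j\ge2$ is used.

It remains to pass from $Q$ to $P$. Under both laws $S\prec\sqrt B$, so we may cut $S$ off at $K=d^\delta\sqrt B$ with negligible $L_2$ error. Put
$$\Psi=\mathbb E_P[S\mid O],\qquad a=\|\Psi\|_{L_2(P)},\qquad a'=\|\mathbb E_Q[S\mid O]\|_{L_2(Q)},\qquad H=H(P,Q).$$
Since $|\Psi|\le K$, we have $\|\Psi\|_{L_2(Q)}\le a+KH$. By Cauchy–Schwarz,
$$a^2=\mathbb E_P[\Psi S]\le\mathbb E_Q[\Psi S]+KH\big(a+\|\Psi\|_{L_2(Q)}\big)\le(a+KH)\,a'+KH(2a+KH).$$
Hence $a^2\lesssim a'^2+K^2H^2$. Here $a'^2\lesssim m^2$ and $BH^2\prec B^2m/d\le m$. Since $\delta$ is arbitrary, this proves (11).

*Conclusion in Case O.* We compare both laws with the null law. Since $k$ is odd, Lemma 5(i) gives
$$\|L_{\{0\}}-1\|^2\lesssim d^{-(k+1)/2}=\sigma^2/d.$$
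So $\Pi^\circ$ is within squared Hellinger distance $O(B\Delta)$ of the null law.

Let $\ell_t$ be $L_{V_{t_0}}-1$ evaluated at sample $t$. The $\chi^2$-divergence of the law of $O$ under $\Pi$ from its null law is
$$\Big\|\mathbb E_0\Big[\prod_t(1+\ell_t)-1\,\Big|\,O\Big]\Big\|^2.$$
We split the expression inside into three parts, using Lemma 5(i).

- The products of two or more $\ell_t$ have total squared norm $\lesssim B^2d^{-k}\le B\sigma^2/d$.
- The terms of $\sum_t\ell_t$ with $j\le1$ have squared norm $\lesssim B(\varrho^k+\varrho^{k-2}/d)\lesssim B\varrho^{k-1}$.
- Each term with $j\ge2$ has $\varrho^ad^{-j}\le\varrho\sigma^2$. By (11), and since $\max_t|\theta_t|\prec1$, its contribution after conditioning on $O$ is $\prec m^2\varrho\sigma^2$.

The assumption $m\le d^{1/k}$ says exactly that $m\varrho\le d^{-1/2}$. So the third contribution is $\prec B\sigma^2m/d$. Since $H^2\le\chi^2$, the lemma follows from the triangle inequality. ∎

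### A.5 The Noise

Let $\tau_*$ be the first block boundary at which $\rho(V_t)^2>\varrho/2$.

**Lemma 8.** *At block boundaries $t\le\min(T,\tau_*)$,*
$$\|e_t[\xi-\mu]\|^2\prec(m+T\Delta)/d.$$

*Proof.* **Coordinates.** At the start of block $i$, let the rows of $F_i$ be the orthonormal basis of $V_{t_0}$ obtained by Gram–Schmidt from its spanning rows. In the summary $O_i$, record $P_{t_0}x_t$ through its coordinates $F_ix_t$.

By induction, the coordinates of the spanning rows in the basis $F_i$ are functions of $O_1,\dots,O_{i-1}$, and
$$F_{i+1}=K_i\begin{pmatrix}F_i\\ G_{t_1}^{-1/2}Y_{t_1}\end{pmatrix}.$$
Here $K_i$ has orthonormal rows and is a function of $O_1,\dots,O_i$. In particular, the law of $O_i$ under $\Pi^\circ$ depends only on the earlier summaries.

Let $Z_i$ be the coordinate vector of the noise at the start of block $i$. By (9),
$$Z_{i+1}=K_i\begin{pmatrix}Z_i\\ J_i\end{pmatrix},\qquad J_i=\sum_{t\in\text{block }i}b_t\,\frac{\xi_t-\mu_t}{\|x_t^\perp\|}.\tag{12}$$
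The vectors $b_t$ are functions of the earlier summaries and the block's fine data, because these determine all inner products that occur in (4).

Each step of (4) adds an orthogonal vector and then projects. Hence $\sum_tb_tb_t^\top\preceq I$. Likewise, the linear map $(J_1,\dots,J_i)\mapsto Z_{i+1}$ is a contraction.

By Lemmas 5(iii) and 6(a), in blocks that start before $\tau_*$ we have
$$(\xi_t-\mu_t)/\|x_t^\perp\|\prec d^{-1/2}.$$
In (12), replace this variable by its truncation $D_t$, which has mean zero given $\mathcal F_{t-1}$ and $o_t$. This changes $Z_i$ by a negligible amount.

**A comparison law.** Let $\mathbb P$ be the true law. Let $\mathbb Q$ generate each block in three stages.

1. Draw the summary from its law under $\Pi^\circ$.
2. Draw the fine data from $\Pi$ conditioned on that summary, using $\Pi^\circ$ where this is undefined.
3. In order, draw each $x_t$ from its true conditional law given $\mathcal F_{t-1}$ and $o_t$.

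Under $\mathbb Q$, the summaries evolve by themselves. Conditionally on all of them, the matrices $K_i$ are fixed. Within a block, stage 2 fixes the $b_t$, and in stage 3 the $D_t$ are bounded martingale differences. By Azuma's inequality and the two contraction properties, each $Z_i$ is sub-Gaussian under $\mathbb Q$, with parameter $2d^{\delta-1/2}$.

We will apply Lemma 4(b), with whole blocks as steps. Fix a block that starts before $\tau_*$, and condition on its past. Let $\mathbb Q'$ draw the fine data from $\Pi$ and then perform stage 3.

**Hellinger distance.** Under $\mathbb P$, the kernel of $o_t$ has density $L_{V_{t-1}}$ relative to the null kernel. Under $\mathbb Q'$, it has density $L_{V_{t_0}}$. The kernels of $x_t$ given $o_t$ agree.

Stop when $\rho(V_t)^2-\rho(V_{t_0})^2$ exceeds $d^\delta m/d$. By Lemma 6(a), this has negligible probability. Lemmas 5(iv) and 4(a) then give
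$$H^2(\mathbb P,\mathbb Q')\prec B\sigma^2m/d.$$
The laws $\mathbb Q'$ and $\mathbb Q$ differ only in the marginal of the summary, so Lemma 7 applies to them. Altogether, $H^2(\mathbb P,\mathbb Q)\prec B\Delta$ for this block.

**Likelihood ratio.** Both $d\mathbb P/d\mathbb Q'$ and $d\Pi/d\Pi^\circ$ are products of $B$ factors. By Lemma 5(ii), each factor differs from $1$ by $\prec d^{-k/4}$. Since $Bd^{-k/4}\le d^{-1/4}$, both products are at most $3/2$ outside negligible events, under $\mathbb P$ and $\Pi$ respectively.

Let $f=d\mathbb Q'/d\mathbb Q$, which is the likelihood ratio of the summary. Up to negligible terms,
$$\Pi(f>2)\le\tfrac32\,\Pi^\circ(f>2)\le\tfrac34\,\Pi(f>2).$$
So $\Pi(f>2)$ is negligible, and hence so is $\mathbb P(f>2)$. It follows that $d\mathbb P/d\mathbb Q\le3$ outside a negligible event.

There are at most $T/B$ blocks, so Lemma 4(b) gives the claim. ∎

### A.6 Proof of the Theorem

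Consider a block boundary $t\le\min(T,\tau_*)$. We bound the three terms of (5).

The first term has squared norm at most $\rho(W_0)^2\le d^{-\epsilon/(4k)}\varrho$.

For the drift, apply (9) to epochs. It shows that $\|e_t[\mu]\|^2$ is at most the sum of the squared local drifts over the epochs begun so far. Using Lemma 6(b), the inequality $N\le T$, and (1),
$$\|e_t[\mu]\|^2\prec\frac TN\cdot\frac{m\sigma^2+N\varrho^{k-1}}d\le\frac{T\Delta}N\lesssim d^{-\epsilon/4}\varrho.$$

For the noise, Lemma 8 and (1) give $\|e_t[\xi-\mu]\|^2\prec d^{-\epsilon/(2k)}\varrho$.

Summing over the $p$ rows of $U$, we obtain
$$\rho(V_t)^2\prec d^{-\epsilon/(4k)}\varrho$$
at all these boundaries, including $\tau_*$ itself if $\tau_*\le T$. Therefore the event $\tau_*\le T$ is negligible. Between boundaries, Lemma 6(a) gives $\rho(V_t)^2\le\varrho$ outside a negligible event. Since $\mathrm{Row}(W_t)\subseteq V_t$ and $\varrho\le d^{-1/2}$, the theorem follows. ∎

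## Appendix B. Proof of Theorem 2

Write $s=u\cdot x$. Let $\mathcal T(y)$ be $\mathrm{sign}\,\lambda_k(y)$ minus its mean. By the definition of $k$,
$$\mathbb E[\mathcal T(y)s^i]=0\quad(0\le i<k),\qquad b_0:=\mathbb E[\mathcal T(y)s^k]\ne0.\tag{13}$$
We use only (13) and the boundedness of $\mathcal T$.

### B.1 One Stage

We first describe an algorithm that keeps $m$ vectors. On each sample it sees $y$ and the inner products of its vectors with $x$. It may add $\mathcal T(y)x$ to one vector, chosen in advance. Between samples, it may add a multiple of one vector to another, or erase a vector. Section B.3 implements these operations by SGD.

The vectors are an iterate $w$, an accumulator, and $m-2$ buffers. A *stage of type $(a,j)$*, where $a+2j=k-1$, erases the accumulator and then repeats the following round.

1. Erase the buffers, and store $\mathcal T(y)x$ in them for $m-2$ fresh samples. Record $y$ and $w\cdot x$ for each.
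2. Let $j$ disjoint groups $I_1,\dots,I_j$ of $d$ fresh samples pass without updating. For each stored $x$ with $\mathcal T(y)\ne0$, the forward passes determine
$$\pi(x)=\prod_{i=1}^j\Big(\frac1d\sum_{r\in I_i}(x\cdot x_r)^2-d\Big).$$
3. For each stored sample, add $X=\mathcal T(y)\,(w\cdot x)^a\,\pi(x)\,x$ to the accumulator.

Once $n$ samples have been stored, with $n$ rounded up to a multiple of $m-2$, the accumulator replaces $w$. The stage consumes $O(n+d)$ samples if $j=0$, and $O(nd/m+d)$ samples otherwise.

Let $\vartheta$ and $\vartheta'$ be the angles between $w$ and the line $\mathbb Ru$ before and after the stage.

**Lemma 9.** *There are constants $c,C>0$ with the following property. Put*
$$\Xi=\frac{c\,\cos^a\vartheta}{\log d}\sqrt{\frac n{d^{j+1}}}.$$
*If $\Xi\ge C/\sqrt d$, then $\cot\vartheta'\ge\Xi$ with probability at least $1-2/\log^2d$.*

*Proof.* By homogeneity, assume $\|w\|=1$. Put $q(x)=\|x\|^2-d$, whose $L_r$ norms are $O(\sqrt d)$ for each fixed $r$. For samples $x,x'$ stored in the same round, including the case $x=x'$,
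$$\mathbb E[\pi(x)\mid x]=q(x)^j,\qquad \mathbb E[\pi(x)\pi(x')\mid x,x']=\Big(q(x)q(x')+\frac{2(x\cdot x')^2}d\Big)^j.\tag{14}$$

As a polynomial in $s$, the vector $(w\cdot x)^aq(x)^jx$ has degree at most $k$, and its coefficient of $s^k$ is $(w\cdot u)^au$. Its other coefficients are independent of $(s,y)$. So (13) gives
$$\mathbb EX=b_0(w\cdot u)^au.$$

By (14) and Hölder's inequality, $\mathbb E\|X\|^2\lesssim d^{j+1}$ and $\mathbb E(u\cdot X)^2\lesssim d^j$.

For distinct samples in one round, the conditional covariance of $\pi(x)$ and $\pi(x')$ has $L_r$ norms $O(d^{j-1})$. So the cross-covariance of $X$ and $X'$ has trace $O(d^{j-1/2})$, and its value in the direction $u$ is $O(d^{j-1})$.

Rounds are independent, and each stores at most $d$ samples. Hence the average $\bar X$ satisfies
$$\mathbb E\|\bar X-\mathbb EX\|^2\lesssim d^{j+1}/n,\qquad \mathrm{Var}(u\cdot\bar X)\lesssim d^j/n.$$
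By Chebyshev's inequality, with the stated probability both deviations are at most $\log d$ times their root mean squares. The condition on $\Xi$ then ensures that $|u\cdot\bar X|\ge\frac12|b_0|\cos^a\vartheta$, and the claim follows. ∎

### B.2 Combining the Stages

Start with $w$ equal to a row of $W_0$. With probability $1-o(1)$, we have $\cos\vartheta\ge1/(\sqrt d\log d)$.

**Even $k$.** Use stages of type $(1,k/2-1)$ with $n=d^{k/2}\log^8d$. By Lemma 9, each stage gives
$$\cot\vartheta'\ge\cos\vartheta\cdot\log^2d.$$
After $O(\log d)$ stages, $\cot\vartheta\ge\log d$. The total number of samples is $\tilde O(d^{k/2+1}/m)=\tilde O(n_k(d,m))$.

**Odd $k$.** Put $\varrho_1=d^{-1/2}(m/d)^{1/(k-1)}$, which is at least $1/d$. First run one stage of type $(0,(k-1)/2)$ with $n=\varrho_1d^{(k+1)/2}\log^8d$. This gives $\cos^2\vartheta\ge\varrho_1$.

Then run stages of type $(k-1,0)$ with $n=d\varrho_1^{2-k}\log^8d$. As long as $\cos^2\vartheta\ge\varrho_1$, each again gives $\cot\vartheta'\ge\cos\vartheta\cdot\log^2d$. So $O(\log d)$ of them suffice. The total number of samples is
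$$\tilde O\big(\varrho_1d^{(k+3)/2}/m+d\varrho_1^{2-k}\big)=\tilde O(n_k(d,m)).$$

In both cases, the failure probability is $o(1)$.

### B.3 Implementation by SGD

Replace each erasure by multiplication by a number $\delta>0$. The schedule of operations is fixed. For fixed data, the final iterate is therefore a polynomial in $\delta$, and at $\delta=0$ it equals the iterate analyzed above. So for a sufficiently small $\delta=\delta(d)$, the final angle is still $o(1)$ with probability $1-o(1)$.

All operations between samples are now invertible. Represent the algorithm's vectors as the rows of $MW$, where $M$ is an invertible $m\times m$ matrix kept by the rule for $\bar\theta$, with $M=I$ initially.

- Operations between samples change only $M$.
- The required inner products are the entries of $M(Wx)$.
- An SGD step adds $\eta\,\mathcal T(y)\,\bar\theta x^\top$ to $W$. Choosing $\bar\theta$ to be $\eta^{-1}$ times the $i$-th column of $M^{-1}$ adds $\mathcal T(y)x$ to the $i$-th vector. Choosing $\bar\theta=0$ makes no update.

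The final iterate lies in the row space of $W$, which proves the theorem. ∎

Finally, suppose that $\|x\|$ is visible. Then we may set $\pi(x)=q(x)^j$ and skip step 2 of each round, so every stage costs $O(n)$ samples. Taking $\varrho_1=d^{-1/2}$ in the odd case gives $\tilde O(d^{k/2})$ samples at width three, as claimed in Section 5.
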